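# In-Context Learning of Linear Dynamical Systems Without a Spectral Gap: The Minimax Rate and the Price of Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the next state of an unknown linear dynamical system can be predicted from one trajectory, in the worst case over all stable systems. In dimension $d$, with Gaussian noise of variance $\sigma^2$ and context length $T\ge Cd^2$, the minimax excess loss has exact order $\sigma^2d^3/T$. The constants are universal: there is no logarithm and no dependence on the spectral gap, the norm or the Jordan form of the system. The same tasks presented as IID pairs have rate $\sigma^2d^2/T$, so dependence costs exactly a factor $d$. For $T\ll d^2$, the loss of every predictor is exponentially large in $d^2/T$. The optimal predictor is a weighted sum of past states whose weights solve a convex program. On systems of bounded norm, linear transformers of depth $O(d\log T)$ attain the optimal rate when their width is unrestricted, and come within a factor $d$ of it at width $O(d^2)$.

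## 1 Introduction

Most of the theory of in-context learning (ICL) concerns prompts made of independent examples, for which one layer of linear attention already learns linear maps [20]. The tokens of a real sequence are dependent. Cole, Zhao, Lu and Zhang [4] proposed to study the effect of this dependence on the system

$$x_0=0,\qquad x_t=Wx_{t-1}+\xi_t,\qquad \xi_t\sim N(0,\sigma^2I_d)\text{ independent},\tag{1}$$

with a loss that measures the prediction at the last position, uniformly over $W$. For symmetric $W$ with spectrum in a compact subinterval of $(0,1)$, they built linear transformers with loss $O(\log T/T)$, where the constant depends on the spectral gap and on $d$. They also showed that a class of one-layer models fails, although such models succeed on IID prompts.

Their separation concerns one architecture, and their upper bound concerns systems that mix quickly. Three questions remain.

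1. Can all stable systems be learned in context at one uniform rate, however slowly they mix?
2. Are trajectories harder than IID prompts for every learner, and by how much?
3. Can transformers attain the best possible rate?

We answer these questions as follows.

1. We give a predictor with loss $O(\sigma^2d^3/T)$ for every $W$ of spectral radius at most one, as soon as $T\ge Cd^2$ (Theorem 1). This is the main result. The predictor solves a second-order cone program and uses no knowledge of $W$ or $\sigma$.
2. We prove a matching lower bound for all predictors, and show that the condition on $T$ is necessary (Theorem 2). To come within a factor $1+\varepsilon$ of the irreducible error, a learner needs context length $\Theta(d^2/\varepsilon)$ on trajectories and $\Theta(d/\varepsilon)$ on IID prompts.
3. We show that wide linear transformers of depth $O(d\log T)$ attain the optimal rate on systems of bounded norm. We also give an explicit narrow construction with loss $O(\sigma^2d^4/T)$ (Theorem 3).

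### 1.1 Related work

**ICL in the IID setting:** Trained one-layer models are analyzed in [20]. Deep models can invert a task-dependent covariance matrix by iterations whose degree doubles at each step [5, 6]. Our narrow construction borrows this idea.

**ICL in the non-IID setting:** Our model and loss are those of [4]. Later work describes optimal one-layer weights for linear systems [18] and limitations of linear attention on autoregressive processes [21]. These papers do not determine a minimax rate over all stable systems.

**Learning without mixing:** Estimation of $W$ without a spectral gap is studied in [15, 16]. Cumulative regret for marginally stable systems is bounded in [7, 13], which also use filters built from the characteristic polynomial. These bounds involve logarithms and system-dependent quantities, and a regret bound does not control the error at a prescribed time. Tu, Frostig and Soltanolkotabi [17] found a dimension penalty for learning from few trajectories. They evaluate the risk on a fresh trajectory, and their upper bound in that regime assumes diagonalizability. For a fixed scalar autoregression, the asymptotic prediction error of least squares grows quadratically with the order of integration [9, 19]. Our lower bound rests on the same effect.

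**Markov chains and adaptive filtering:** Han, Jana and Wu [8] solved the analogous problem for Markov chains with at least three states. There, the absence of a spectral gap costs a logarithm of the sample size. Here it costs a factor $d$ and no logarithm. Selecting a filter through the $\ell_1$ norm of its Fourier coefficients is an idea of Juditsky and Nemirovski [10]. For deterministic recurrences of order $d$, Ostrovskii [12] shows that causal reproducing filters need squared norm of order $d^2/T$.

### 1.2 Organization

Section 2 describes the model. Section 3 states the results, Section 4 sketches the proofs, and Section 5 lists open problems. Appendices A–C contain the full proofs, and Appendix D proves the analytic lemmas.

## 2 Set-up

### 2.1 The observation model

We observe $x_0,\dots,x_T$ from (1). Let $\rho(W)$ be the spectral radius, and put

$$\mathcal W=\{W\in\mathbb R^{d\times d}:\rho(W)\le1\},\qquad \mathcal W_w=\{W\in\mathcal W:\|W\|\le w\}.$$

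Unmarked norms are Euclidean or operator norms. The constants $c,C$, and those hidden in $\lesssim$, are positive and universal.

Let $X,Y,\Xi\in\mathbb R^{T\times d}$ have rows $x_t^\top$, $x_{t+1}^\top$, $\xi_{t+1}^\top$ for $0\le t<T$, so that $Y=XW^\top+\Xi$. We call $T-t$ the *lag* of row $t$. For $T>d$, define

$$V=X^\top X,\qquad P=XV^{-1}X^\top,\qquad h=x_T^\top V^{-1}x_T.$$

The matrix $V$ is almost surely invertible, and $h$ is the leverage of the query $x_T$.

### 2.2 Linear transformer architecture

We use the multi-head form of the causal block in [4]:

$$\widehat e_t=W_{MLP}\Big(e_t+\frac1t\sum_{\nu}W_P^{\nu}E_tE_t^\top W_Q^{\nu}e_t\Big),\qquad E_t=(e_1,\dots,e_t).$$

The input token consists of zeros, the pair $(x_t,x_{t-1})$ and a query flag $1\{t=T\}$. In one result it also contains a one-hot encoding of $t$. The width is the token dimension. The prediction $\widehat y_T$ is read from the first $d$ coordinates of the last output token.

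### 2.3 Loss function and minimax risk

A predictor is any measurable function $\widehat y_T$ of the trajectory. Its test loss on a class $\mathcal W'$ is

$$L_T(\widehat y;\mathcal W')=\sup_{W\in\mathcal W'}\mathbb E\|\widehat y_T-Wx_T\|^2.$$

This is the worst-case excess of $\mathbb E\|\widehat y_T-x_{T+1}\|^2$ over the irreducible error $\sigma^2d$. The minimax risk is $\mathcal R(d,T)=\inf_{\widehat y}L_T(\widehat y;\mathcal W)$.

## 3 Main results

### 3.1 An upper bound for all stable systems

Suppose that weights $a\in\mathbb R^T$ reproduce the query, that is, $X^\top a=x_T$. Applying the same weights to the successor states gives

$$Y^\top a-Wx_T=\Xi^\top a.\tag{2}$$

Least squares uses the reproducing weights of smallest norm, and that norm is $\sqrt h$. But these weights depend on $\Xi$ and may correlate with it. We limit the correlation by asking most of $a$ to be sparse in a fixed dictionary.

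For integers $j\ge0$ with $2^{j-1}<T$ and $0\le l<2^{j+1}$, consider the vector whose entry at lag $n\in\{1,\dots,T\}$ is

$$2^{-(j+1)/2}\exp(2\pi i\,ln/2^{j+1})\,1\{2^{j-1}<n<2^{j+1}\}.$$

The real and imaginary parts of these vectors are the *atoms*. They form the columns of a matrix $\Psi$. There are $O(T)$ atoms, and $\Psi\Psi^\top\preceq2I$ because each lag lies in at most two windows.

Put $\kappa=d^{1/10}$. Let $(\widehat u,\widehat b)$ be a measurably chosen solution of

$$\text{minimize }\ J(u,b)=\sqrt d\,\|u\|+\kappa\|u\|_1+d\,\|b\|\quad\text{subject to}\quad X^\top(\Psi u+b)=x_T.\tag{3}$$

The predictor is $\widehat y_T=Y^\top(\Psi\widehat u+\widehat b)$.

**Theorem 1.** *There are universal constants $C_0,C$ such that, for all $d\ge1$ and $T\ge C_0d^2$, this predictor satisfies*

$$L_T(\widehat y;\mathcal W)\le C\,\frac{\sigma^2d^3}{T}.$$

The program (3) and the class $\mathcal W$ are invariant under linear changes of coordinates. The theorem therefore also covers an unknown noise covariance $\Sigma\succ0$, in the form $\mathbb E\|\Sigma^{-1/2}(\widehat y_T-Wx_T)\|^2\le Cd^3/T$.

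The proof also gives a uniform guarantee for least squares.

**Proposition 1.** *For $T\ge C_0d^2$ and $W\in\mathcal W$, we have $\mathbb Eh\lesssim d^2/T$ and $\mathbb E[h\|P\Xi\|^2]\lesssim\sigma^2d^4/T$. In particular, least squares has test loss $O(\sigma^2d^4/T)$ on $\mathcal W$.*

### 3.2 A lower bound for all predictors

**Theorem 2.** *For $T\ge d\ge2$, every predictor satisfies*

$$\sup_{\rho(W)<1}\mathbb E\|\widehat y_T-Wx_T\|^2\ge c\,\frac{\sigma^2d^3}{T}\exp\Big(\frac{cd^2}{T}\Big).$$

*If $T\ge10d^2$, the supremum may be restricted to $\|W\|\le2$.*

Theorems 1 and 2 together give

$$\mathcal R(d,T)\asymp\frac{\sigma^2d^3}{T}\qquad(d\ge2,\ T\ge C_0d^2).$$

The hard systems are geometrically ergodic, but they are not symmetric.

### 3.3 Error bounds for deep linear transformers

**Theorem 3.** *Let $T\ge C_0d^2$ and $w\ge1$. There are linear transformers of depth $O(d\log(wT))$ with the following properties.*

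*(a) With one-hot positions and no restriction on width or heads, the test loss on $\mathcal W_w$ is $O(\sigma^2d^3/T)$.*

*(b) Without one-hot positions, and with width $O(d^2)$ and $O(d^3)$ heads, the test loss on $\mathcal W_w$ is $O(\sigma^2d^4/T)$. For $w=1$, depth $O(\log T)$ suffices.*

Part (a) is rate-optimal for $w\ge2$ and $d\ge2$. It is a statement about expressivity, and the network is very wide. Part (b) with $w=1$ covers the tasks of [4] at the same order of depth. At the price of more width, more heads and the flag, it removes the logarithm from the error and drops both the symmetry and the gap assumptions.

### 3.4 Comparing IID and non-IID data

Suppose instead that the prompt consists of $T$ independent pairs $(x_i,Wx_i+\xi_i)$ and an independent query, with all covariates drawn from $N(0,\Lambda)$. Least squares then has loss exactly $\sigma^2d^2/(T-d-1)$. For $\Lambda=I$ this order is optimal on $\mathcal W$, since $\mathcal W$ contains an unconstrained off-diagonal block and least squares is minimax for unconstrained regression [11].

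Hence, for $0<\varepsilon\le1$, reaching test loss $\varepsilon\sigma^2d$ requires a context of length $\Theta(d/\varepsilon)$ for IID prompts and $\Theta(d^2/\varepsilon)$ for trajectories.

The one-layer separation in [4] arises because the covariate distribution depends on the task. The separation here has a different cause, since the IID upper bound holds even when $\Lambda$ depends on $W$. On a trajectory, the query lies at the edge of the observed data, and prediction requires extrapolation. Its leverage can be of order $d^2/T$, while the average leverage within the context is $d/T$.

## 4 Proof sketches

### 4.1 Proof sketch for Theorem 1

Without mixing, $V$ need not be comparable to its mean. We work instead with the random function

$$R(z)=\operatorname{tr}\big(V^{-1}G(z)G(z)^*\big),\qquad G(z)=(I-zW)^{-1},\quad|z|=1.$$

After a subspace of dimension $3d$ is projected out, the trajectory agrees with one whose Fourier coefficients are independent. A leave-one-out argument then shows that $\min(1,R)$ has mean $O(d/T)$ over the circle.

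The function $R$ may still be enormous on a small set. But it is rational of degree $d$. A Remez-type inequality shows that a scalar filter with a notch of width $\delta\asymp d/T$ at each eigenvalue suppresses all of its peaks. This filter writes $x_T$ as a combination of past states with squared weight norm $O(d^2/T)$, plus a remainder whose leverage is only $O(d/T)$.

In (2), the squared norm of the filter weights is multiplied by $O(d)$, because these weights are sparse. The leverage of the remainder is multiplied by $\|P\Xi\|^2=O(d^2)$. Both contributions are $O(d^3/T)$.

Two further arguments remove the logarithms usually paid for sparsity. First, (3) selects only atoms of high leverage, and these lie in a deterministic list whose size is polynomial in $d$. This replaces $\log T$ by $\log d$. Second, narrowing the notches away from the worst frequencies reduces the $\ell_1$ norm by a power of $d$, which absorbs $\log d$.

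### 4.2 Proof sketch for Theorem 2

Half of the coordinates form a chain of integrators, whose impulse responses include all polynomials of degree below $\lfloor d/2\rfloor$. Such a polynomial can concentrate within $T/d^2$ steps of an endpoint of $[0,T]$. This forces leverage $d^2/T$. The other coordinates are $d/2$ unknown regressions on the chain, and each pays this leverage.

## 5 Conclusion and discussion

Uniformly over stable systems, next-state prediction has minimax risk of order $\sigma^2d^3/T$, which is $d$ times the IID rate. Several questions remain open. We do not know whether least squares, or a transformer of width polynomial in $d$, attains this rate. We prove no lower bound on depth. The optimal dependence on $d$ for symmetric systems without a gap is also not determined here. Finally, our proof uses Gaussian noise to obtain independence between frequencies, so other noise distributions need a different argument.

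## A Proofs for Section 3.1

By scaling, we take $\sigma=1$ in all appendices. In this appendix we also assume $\rho(W)<1$. The bounds extend to $\rho(W)=1$ by Fatou's lemma, since the density of the trajectory is continuous in $W$.

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $W$, and write

$$p(z)=\prod_i(1-\lambda_iz)=\sum_{i=0}^dp_iz^i,\qquad G(z)=(I-zW)^{-1}=\frac1{p(z)}\sum_{i=0}^{d-1}N_iz^i,\quad N_0=I.$$

Then

$$\sum_{i=0}^dp_ix_{t-i}=\sum_{i=0}^{d-1}N_i\xi_{t-i}\qquad(t\ge d).\tag{4}$$

Unmarked integrals are over the unit circle $\mathbb T$ with normalized measure.

### A.1 Three lemmas

The first lemma adapts the leave-one-out argument for leverage scores in [3] to the frequency domain.

**Lemma 1.** *Let $\mathcal D\subset\mathbb R^T$ be a fixed subspace of dimension at most $3d$ that contains every entry of $(W^t)_{0\le t<T}$, viewed as a sequence in $t$. Let $P_{\mathcal D}$ be the orthogonal projection onto $\mathcal D$, and put*

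$$V_{\mathcal D}=X^\top(I-P_{\mathcal D})X\preceq V,\qquad R=\operatorname{tr}(V_{\mathcal D}^{-1}GG^*).$$

*For each integer $1\le k\le T/(12d)$, with probability at least $1-2^{-k}$,*

$$\int\min(1,R)\le Ckd/T.$$

*Proof.* Introduce an independent $\xi_0\sim N(0,I)$. Let $\tilde x$ solve $\tilde x_t=W\tilde x_{t-1}+\xi_t$ for $0\le t<T$, with time indices modulo $T$. Then $x_t-\tilde x_t=-W^t\tilde x_0$, so replacing $x$ by $\tilde x$ does not change $V_{\mathcal D}$.

For $z^T=1$, write $\hat f(z)=T^{-1/2}\sum_{t<T}f_tz^t$. The transform of $\tilde x$ is $G(z)\hat\xi(z)$. For $\operatorname{Im}z>0$, the vectors $g_z=\operatorname{Re}(G(z)\hat\xi(z))$ are independent centered Gaussians with covariances $\frac12\operatorname{Re}(GG^*)(z)\succ0$.

For a set $Z$ of such roots of unity, define a symmetric matrix $V_Z$ by

$$v^\top V_Zv=\min_{f\in\mathcal D}\sum_{z\in Z}\big(v^\top g_z-\operatorname{Re}\hat f(z)\big)^2.$$

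By Parseval's identity $V_Z\preceq V_{\mathcal D}$, and $V_Z$ increases with $Z$. It is almost surely invertible when $|Z|\ge4d$, because the $g_z$ have a joint density. Put $R_Z=\operatorname{tr}(V_Z^{-1}GG^*)\ge R$.

Suppose $|Z|\ge4d+1$. As $v$ and $f$ vary, the vectors $(v^\top g_z-\operatorname{Re}\hat f(z))_{z\in Z}$ form a subspace of dimension at most $4d$. Let $h_z$ be the diagonal entries of its orthogonal projection. Then $\sum_zh_z\le4d$, and $h_z\ge y_z^2/\|y\|^2$ for every nonzero $y$ in the subspace.

Fix $z\in Z$. For each $v$, choose $f$ to be a minimizer for $Z\setminus\{z\}$ that depends linearly on $v$. Then $\operatorname{Re}\hat f(z)=v^\top\mu$, where $\mu$ depends only on the other $g_{z'}$. Optimizing over $v$ gives

$$h_z\ge\frac s{1+s},\qquad s=(g_z-\mu)^\top V_{Z\setminus\{z\}}^{-1}(g_z-\mu).$$

Given the other $g_{z'}$, the variable $s$ is the squared norm of a Gaussian vector. It satisfies $\mathbb Es\ge\frac12R_{Z\setminus\{z\}}(z)$ and $\mathbb Es^2\le3(\mathbb Es)^2$. By the Paley–Zygmund inequality, $s\ge\frac12\mathbb Es$ with conditional probability at least $1/12$. Since $R_{Z\setminus\{z\}}\ge R_Z$, we obtain

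$$\mathbb E\sum_{z\in Z}\min(1,R_Z(z))\lesssim\mathbb E\sum_{z\in Z}h_z\le4d.\tag{5}$$

Now take $Z=\{e^{2\pi ij/T}:0<j<T/2,\ j\equiv j_0 \pmod k\}$, which has at least $T/(2k)-1\ge4d+1$ elements. For $\tau>0$, the function $|p|^2(R_Z-\tau)$ is a trigonometric polynomial of degree at most $d$. So $\{R_Z>\tau\}$ meets the open upper half circle in at most $2d+1$ arcs. Such an arc of measure $m$ contains at least $mT/k-1$ points of $Z$.

Integrating over $\tau\in(0,1)$ and using $R_Z(\bar z)=R_Z(z)$ gives

$$\int\min(1,R_Z)\le\frac{2k}T\Big(\sum_{z\in Z}\min(1,R_Z(z))+2d+1\Big).$$

By (5) and Markov's inequality, this is at most $Ckd/T$ with probability at least $1/2$. The $k$ residue classes $j_0$ give independent events, and $R\le R_Z$ for each of them. ∎

For $|\lambda|<1$, $0<\delta\le1/2$ and $r=1-\delta$, define the notch filter

$$\beta_{\lambda,\delta}(z)=\sqrt r\,\frac{1-\lambda z}{1-r\lambda z}.$$

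Expanding the squares gives

$$1-|\beta_{\lambda,\delta}(z)|^2=\frac{\delta(1-r|\lambda z|^2)}{|1-r\lambda z|^2},\tag{6}$$

so $|\beta_{\lambda,\delta}|\le1$ on the closed unit disc. For $f$ analytic on a neighborhood of that disc, put

$$\mathfrak B(f)=\int_{|z|<1}|f'(z)|\,(1-|z|)^{-1/2}\,dA(z).$$

The next two lemmas are deterministic and are proved in Appendix D.

**Lemma 2.** *Let $0<\delta\le1/2$, let $Q\succ0$ be a real matrix, and suppose that $R=\operatorname{tr}(QGG^*)$ satisfies $\int\min(1,R)\le\delta/(64\pi)$.*

*(a) The filter $B_0=\prod_i\beta_{\lambda_i,\delta}$ satisfies $\int|B_0|^2R\le\delta$.*

*(b) There are widths $\delta_i\in\{\delta,\delta/\kappa^2\}$, depending measurably on $Q$, such that $B=\prod_i\beta_{\lambda_i,\delta_i}$ has real Taylor coefficients and*

$$\int|B|^2R\le\delta,\qquad\mathfrak B(B)\lesssim d\sqrt\delta/\kappa.$$

**Lemma 3.** *Let $f=\sum_{n\ge1}f_nz^n$ have real coefficients and be analytic on a neighborhood of the closed unit disc. There is a vector $u$ such that $\Psi u$ has entry $f_n$ at each lag $n\le T$, with $\|u\|^2\le\int|f|^2$ and $\|u\|_1\lesssim\mathfrak B(f)$.*

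### A.2 A high-probability bound

Let $J_*$ be the optimal value of (3). Fix a universal constant $C_1\ge6$ that is at least $64\pi$ times the constant in Lemma 1.

**Lemma 4.** *Let $k\ge1$ be an integer with $\delta:=C_1kd/T\le1/2$. With probability at least $1-C2^{-k}$,*

$$J_*^2\lesssim e^{2d\delta}kd^2\delta,\qquad\|P\Xi\|^2\lesssim kd^2,\qquad\|\widehat y_T-Wx_T\|^2\lesssim kJ_*^2.$$

*Proof.* **Step 1: decoupling.** Put $r=1-\delta$, $r'=1-\delta/\kappa^2$ and $q(z)=p(rz)p(r'z)=\sum_{j=0}^{2d}q_jz^j$. Define

$$\mathcal D=\Big\{f\in\mathbb R^T:\sum_{i,j}p_iq_jf_{t-i+j}=0\ \text{ for }d\le t\le T-1-2d\Big\}.$$

These $T-3d$ equations are shifts of one nonzero pattern, so they are independent and $\dim\mathcal D=3d$. By the Cayley–Hamilton theorem, $\mathcal D$ contains the entries of $(W^t)$. Thus Lemma 1 applies, and the event

$$\mathcal A=\Big\{\int\min(1,R)\le\delta/(64\pi)\Big\}$$

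has probability at least $1-2^{-k}$. It depends only on $V_{\mathcal D}$.

Let $B=\sum_nB[n]z^n$ be any fixed one of the finitely many filters that Lemma 2(b) can produce. Write $BG=\sum_nH_nz^n$, and set

$$y_B=\sum_{n=0}^TB[n]\,x_{T-n}=\sum_{n=0}^{T-1}H_n\xi_{T-n}.$$

By Parseval's identity, $\operatorname{Cov}(y_B)\preceq\int|B|^2GG^*$.

Let $c_t=\mathbb E[x_ty_B^\top]$. By (4), $\sum_ip_ic_{t-i}=\sum_iN_iH_{T-t+i}^\top$ for $d\le t<T$. Also $qBG$ is a polynomial of degree less than $2d$, so $\sum_jq_jH_{n-j}=0$ for $n\ge2d$. These two identities show that every entry of $(c_t)_{t<T}$ lies in $\mathcal D$. Hence $(I-P_{\mathcal D})X$ and $y_B$ are uncorrelated. They are jointly Gaussian, so $y_B$ is independent of $V_{\mathcal D}$.

**Step 2: a feasible point of small cost.** On $\mathcal A$, let $B$ be the filter of Lemma 2(b) for $Q=V_{\mathcal D}^{-1}$. Given $V_{\mathcal D}$, Step 1 shows that $V_{\mathcal D}^{-1/2}y_B$ is a centered Gaussian vector with second moment at most $\int|B|^2R\le\delta$. Outside an event of probability $2^{-k}$,

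$$y_B^\top V^{-1}y_B\le y_B^\top V_{\mathcal D}^{-1}y_B\lesssim k\delta.$$

Put $f=1-B/B(0)$. Since $|B|\le1$ and $B(0)\ge(1-\delta)^{d/2}\ge e^{-d\delta}$, we have

$$\int|f|^2\le e^{2d\delta}-1\le2d\delta e^{2d\delta},\qquad\mathfrak B(f)\lesssim e^{d\delta}d\sqrt\delta/\kappa.$$

Take $u$ from Lemma 3. Then $x_T-X^\top\Psi u=y_B/B(0)$, so $b=XV^{-1}y_B/B(0)$ makes $(u,b)$ feasible. Each of the three terms of $J(u,b)$ is $O(e^{d\delta}d\sqrt{k\delta})$. This proves the first bound.

**Step 3: the projected noise.** The matrix $\Gamma=\int|B_0|^2GG^*$ is deterministic, real and positive definite. On $\mathcal A$, Lemma 2(a) gives $\operatorname{tr}(V^{-1}\Gamma)\le\delta$, so

$$V\succeq\Lambda:=\Gamma/\delta.\tag{7}$$

The self-normalized inequality [1, Theorem 1] states that, for a fixed unit vector $v$ and a fixed $\Lambda\succ0$, with probability at least $1-\epsilon$,

$$\|(V+\Lambda)^{-1/2}X^\top\Xi v\|^2\le\log\det(I+\Lambda^{-1}V)+2\log(1/\epsilon).$$

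Apply it on a $1/2$-net of the sphere with at most $5^d$ points, and use (7). On $\mathcal A$, outside an event of probability $2^{-k}$,

$$\|P\Xi\|^2\lesssim d\log\big(1+\operatorname{tr}(\Lambda^{-1}V)\big)+d+k.\tag{8}$$

For $|z|=1$ we have $|1-r^2\lambda z|\le|1-r\lambda z|+\delta\le2|1-r\lambda z|$. Hence $|B_0(rz)|^2\ge8^{-d}$. Two applications of Parseval's identity give

$$\mathbb EV\preceq T\sum_{s<T}W^s(W^s)^\top\preceq Tr^{-2T}\int(GG^*)(rz)\preceq Te^{4\delta T}8^d\,\Gamma.$$

Since $\delta T=C_1kd$, this yields $\mathbb E\operatorname{tr}(\Lambda^{-1}V)\le e^{Ckd}$. Markov's inequality and (8) prove the second bound.

**Step 4: locating the selected atoms.** Every atom $\psi$ with $\widehat u_\psi\ne0$ satisfies $\|P\psi\|\ge\kappa/d\ge1/d$. Otherwise, setting $\widehat u_\psi$ to zero and adding $\widehat u_\psi P\psi$ to $\widehat b$ would preserve feasibility and lower the cost. Similarly, $\widehat b=P\widehat b$.

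Let $F$ be the $T\times T$ lower triangular matrix of convolution with $B_0$. Each row of $FX$ has covariance at most $\Gamma$. Moreover,

$$\|I-F\|_{\mathrm F}^2\le T\int|1-B_0|^2\le2T(1-B_0(0))\le2Td\delta.$$

For each atom, define a centered Gaussian vector and a deterministic weight by

$$g_\psi=\Lambda^{-1/2}(FX)^\top\psi,\qquad\pi_\psi=\mathbb E\|g_\psi\|^2+\|(I-F)^\top\psi\|^2.$$

Since $\Psi\Psi^\top\preceq2I$, we have $\sum_\psi\pi_\psi\le6Td\delta=6C_1kd^2$. On $\mathcal A$, (7) gives

$$\|P\psi\|\le\|PF^\top\psi\|+\|(I-F)^\top\psi\|\le\|g_\psi\|+\sqrt{\pi_\psi}.$$

Let $\epsilon=2^{-k}/(300C_1kd^6)$ and $\mathcal S=\{\psi:\pi_\psi>\epsilon\}$. This set is deterministic, and

$$\log(1+|\mathcal S|)\lesssim k+\log d\lesssim k\kappa^2.$$

On $\mathcal A$, a selected atom outside $\mathcal S$ must have $\|g_\psi\|\ge1/(2d)$. By Markov's inequality for the fourth moment, this happens for some $\psi\notin\mathcal S$ with probability at most

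$$\sum_{\psi\notin\mathcal S}48d^4\pi_\psi^2\le288\,C_1kd^6\epsilon\le2^{-k}.$$

We may therefore assume that $\widehat u$ is supported in $\mathcal S$.

**Step 5: the prediction error.** Let $m=\lceil d/\kappa^2\rceil$. For a fixed set $I$ of at most $m$ atoms, the standard bound on the norm of a Gaussian matrix gives

$$\|\Xi^\top\Psi_I\|\le\sqrt2\,(\sqrt d+\sqrt m+s)$$

with probability at least $1-e^{-s^2/2}$. There are at most $(1+|\mathcal S|)^m\le e^{Ckd}$ such subsets of $\mathcal S$. So, with probability at least $1-2^{-k}$, all of them satisfy $\|\Xi^\top\Psi_I\|\lesssim\sqrt{kd}$.

Sort the entries of $\widehat u$ by magnitude and cut them into blocks of size $m$. The Euclidean norms of the blocks sum to at most $\|\widehat u\|+\|\widehat u\|_1/\sqrt m$. Hence

$$\|\Xi^\top\Psi\widehat u\|\lesssim\sqrt k\,\big(\sqrt d\,\|\widehat u\|+\kappa\|\widehat u\|_1\big).$$

By Step 3, $\|\Xi^\top\widehat b\|\le\|P\Xi\|\|\widehat b\|\lesssim\sqrt k\,d\,\|\widehat b\|$. Together with (2), these estimates prove the third bound. ∎

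### A.3 Passing to expectations

**Lemma 5.** *If $T\ge22d^2$, then $\mathbb Eh^4\le e^{Cd}$.*

*Proof.* Let $v_t=\sum_ip_ix_{t-i}$ and $n=d+20$. By (4), the vectors $v_d,v_{2d},\dots,v_{nd},v_T$ are IID nondegenerate Gaussians. Put $S=\sum_{l=1}^nv_{ld}v_{ld}^\top$. Since $\sum_i|p_i|\le2^d$, Young's convolution inequality gives $S\preceq4^dV$.

Now $x_T=v_T-\sum_{i\ge1}p_ix_{T-i}$, and $x_t^\top V^{-1}x_t\le1$ for $t<T$. Therefore

$$\sqrt h\le2^d\big(1+(v_T^\top S^{-1}v_T)^{1/2}\big).$$

By Hotelling's identity, $v_T^\top S^{-1}v_T$ is distributed as a ratio $\chi^2_d/\chi^2_{21}$ of independent variables. Its fourth moment is $O(d^4)$. ∎

*Proof of Theorem 1 and Proposition 1.* It suffices to show that $\mathbb EZ\lesssim d^3/T$, where

$$Z=\max\big\{\|\widehat y_T-Wx_T\|^2,\ dh,\ h\|P\Xi\|^2/d\big\}.$$

Since $\sqrt h$ is the smallest norm of a reproducing weight vector, and $(0,XV^{-1}x_T)$ is feasible in (3),

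$$\sqrt h\le\|\Psi\widehat u+\widehat b\|\le\sqrt{2/d}\,J_*,\qquad J_*\le d\sqrt h.\tag{9}$$

Take $C_0\ge20C_1$ and $k_*=\lfloor T/(2C_1d)\rfloor$. For $1\le k\le k_*$, Lemma 4 applies with $2d\delta\le k/10$. With (9), it gives

$$\mathbb P(Z>s_k)\le C2^{-k},\qquad s_k=Ck^3e^{k/10}d^3/T.$$

Consequently,

$$\mathbb E[Z;\,Z\le s_{k_*}]\le s_1+C\sum_{k\ge1}2^{-k}s_{k+1}\lesssim d^3/T.$$

By (2) and (9), we always have $Z\le2dh(1+\|\Xi\|^2)$. Lemma 5 and $\mathbb E\|\Xi\|^8\lesssim T^4$ give $(\mathbb EZ^2)^{1/2}\le Te^{Cd}$. By the Cauchy–Schwarz inequality,

$$\mathbb E[Z;\,Z>s_{k_*}]\lesssim Te^{Cd-cT/d}.$$

For $C_0$ large enough, the right side is at most $Te^{-cT/(2d)}\lesssim d^2/T$. This proves the bound on $\mathbb EZ$. Finally, the error of least squares is $\Xi^\top XV^{-1}x_T$, whose norm is at most $\|P\Xi\|\sqrt h$. ∎

## B Proofs for Section 3.2

*Proof of Theorem 2.* **Step 1: reduction to polynomials.** Let $m=\lfloor d/2\rfloor$, and let $N$ be the $m\times m$ nilpotent shift, with $Ne_j=e_{j+1}$ and $Ne_m=0$. For $0<\lambda<1$ and $\eta>0$, consider

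$$W=\begin{pmatrix}\lambda e^{\eta N}&0\\ \Theta&0\end{pmatrix},\qquad\Theta\in\mathbb R^{(d-m)\times m}.$$

Its spectral radius is $\lambda$. Let $u_t$ be the first $m$ coordinates of $x_t$. Their law does not depend on $\Theta$.

Give the entries of $\Theta$ independent priors with density $\tau^{-1}\cos^2(\pi s/2\tau)$ on $[-\tau,\tau]$. This density has Fisher information $\pi^2/\tau^2$. Given $(u_t)$, each row $\theta$ of $\Theta$ is observed through a Gaussian regression with design $u_0,\dots,u_{T-1}$.

We use the van Trees argument in a fixed direction $a\in\mathbb R^m$. Let $S$ be the derivative in $\theta$, in direction $a$, of the logarithm of the joint density of $\theta$ and the observations. For any estimate $\widehat y$ of finite risk, integration by parts gives, conditionally on $(u_t)$,

$$\mathbb E[(\widehat y-\theta^\top u_T)S]=a^\top u_T,\qquad\mathbb ES^2=D:=\sum_{t<T}(a^\top u_t)^2+\pi^2\|a\|^2/\tau^2.$$

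Two applications of the Cauchy–Schwarz inequality show that the Bayes risk of each row is at least

$$\mathbb E\frac{(a^\top u_T)^2}{D}\ge\frac{(\mathbb E|a^\top u_T|)^2}{\mathbb ED}=\frac2\pi\,\frac{\mathbb E(a^\top u_T)^2}{\mathbb ED}.$$

This expression is continuous in $\lambda$, so we let $\lambda\uparrow1$.

For any nonzero polynomial $f$ of degree less than $m$, we can choose $a$ so that $a^\top e^{s\eta N}e_1=f(T-1-s)$. Differentiating in $s$ shows that

$$\|a^\top e^{s\eta N}\|^2=g(T-1-s),\qquad g(x)=\sum_{j\ge0}\eta^{-2j}f^{(j)}(x)^2.$$

Since $\mathbb E(a^\top u_t)^2=\sum_{s<t}g(T-1-s)$, the supremum in the theorem is at least

$$\frac d\pi\cdot\frac{\sum_{x=0}^{T-1}g(x)}{\sum_{x=0}^{T-1}x\,g(x)+\pi^2g(T-1)/\tau^2}.\tag{10}$$

For $n\ge1$, put $\ell=T/n^2$. The Fejér polynomial

$$F_n(T\sin^2\phi)=\Big(\frac{\sin n\phi}{n\sin\phi}\Big)^2$$

has degree $n-1$ and $F_n(0)=1$. It satisfies $0\le F_n(x)\le\min(1,\ell/x)$ on $[0,T]$, and $F_n\ge4/\pi^2$ on $[0,\ell]$.

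**Step 2: the bound $d^3/T$.** Take $n=\lceil m/2\rceil$, $f=F_n^2$, $\tau=1/d$ and $\eta=\max(1/2,20/\ell)$. For a polynomial $v$ of degree at most $2n-2$, let

$$\|v\|_*=\max_{0\le x\le T}(1+x/\ell)^2|v(x)|.$$

Markov's inequality [2] states that a polynomial of degree $j$ bounded by one on $[0,T]$ has derivative bounded by $2j^2/T$ there. Applied to $(1+x/\ell)^2v$, it gives $\|v'\|_*\le(10/\ell)\|v\|_*$. Since $\|f\|_*\le4$ and $\eta\ell\ge20$,

$$f(x)^2\le g(x)\le22\,(1+x/\ell)^{-4}\qquad(0\le x\le T).$$

It follows that $\sum_xg(x)\gtrsim\ell$ and $\sum_xx\,g(x)\lesssim\ell^2$. Also $d^2g(T-1)\lesssim d^2\ell^2/T^2\le\ell^2$. So (10) is at least $cd/\ell\gtrsim d^3/T$.

If $T\ge10d^2$, then $\ell\ge40$ and $\eta=1/2$. In that case $\|W\|^2\le e+1<4$.

**Step 3: the exponential factor.** Let $k=\lfloor d^2/(2000T)\rfloor$. If $k=0$, Step 2 already proves the theorem. Otherwise take $n=\lfloor m/(k+2)\rfloor$. Since $T\ge d$, we have $k+2\le m$ and $n\ge d/(18k)$. Hence $\ell\le k/(2e)$. The polynomial

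$$f(x)=F_n(x)^{k+2}\prod_{i=1}^k(1-x/i)$$

has degree less than $m$, equals one at $0$ and vanishes at $1,\dots,k$. For integers $k<x<T$,

$$|f(x)|\le(\ell/x)^{k+2}(ex/k)^k\le2^{-k}(k/x)^2.$$

Let $\eta,\tau\to\infty$ in (10), so that $g\to f^2$. The resulting lower bound is

$$\frac{d\,4^k}{\pi k^2}\gtrsim\frac{d^3}{T}\exp(cd^2/T).\qquad∎$$

## C Proofs for Section 3.3

Call a token coordinate a *register* if it vanishes at every $t<T$. A head with rank-one weights adds to one coordinate an arbitrary multiple of $t^{-1}\sum_{i\le t}e_{i,\alpha}e_{i,\beta}e_{t,\gamma}$. We take $W_{MLP}=I$ and always let $\gamma$ be the flag, so that only the last token changes. This gives two operations.

- One layer can load $V$, $Y^\top X$ and $x_T$ into registers. With one-hot positions, it can load the whole trajectory.
- One layer can apply any polynomial map of degree at most two to the registers, using one head per term. The flag supplies the constant $1$.

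For $W\in\mathcal W_w$, the Schur form is the sum of a diagonal contraction and a strictly triangular matrix of norm at most $2w$. Expanding its powers gives $\|W^s\|\le\sum_{j<d}\binom sj(2w)^j\le(2wT)^d$ for $s\le T$. Therefore

$$\mathbb E\sum_{t\le T}\|x_t\|^2\le\mu:=(wT)^{7d}.\tag{11}$$

*Proof of Theorem 3(a).* All monomials of degree at most $q$ can be formed in $\lceil\log_2q\rceil$ layers. It therefore suffices to find a polynomial predictor of degree $\mu^{O(1)}$ with the stated loss.

View the trajectory as $x\sim N(0,\Sigma)$ in $\mathbb R^n$, where $n=Td\le\mu$. The map from $x$ to the noise is unit triangular and has norm at most $1+w$. So $\det\Sigma=1$ and $(1+w)^{-2}I\preceq\Sigma\preceq\mu I$.

Let $f$ be the predictor of Theorem 1, projected onto the ball of radius $\mu^2$. The projection does not increase the error when $\|Wx_T\|\le\mu^2$. Otherwise the error is at most $2\|Wx_T\|$. The risk thus increases by at most $4\mathbb E\|Wx_T\|^4/\mu^4\lesssim1/\mu$.

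Let $r=1-\mu^{-20}$ and $x'=rx+\sqrt{(1-r^2)\mu}\,g$, where $g$ is an independent standard Gaussian vector. Put $\tilde f(x)=\mathbb E_gf(x')$. By Jensen's inequality,

$$\mathbb E\|\tilde f(x)-Wx_T\|^2\le2\,\mathbb E\|f(x')-Wx'_T\|^2+2w^2\,\mathbb E\|x'-x\|^2.$$

The last term is $O(1/\mu)$. The covariance of $x'$ lies between $\Sigma$ and $(1+\mu^{-17})\Sigma$. Hence the $\chi^2$ divergence of its law from that of $x$ is at most $(1-\mu^{-34})^{-n/2}-1\lesssim\mu^{-33}$. Since $\mathbb E\|f(x)-Wx_T\|^4\lesssim\mu^8$, replacing $x'$ by $x$ changes the first term by $O(1/\mu)$. So $\tilde f$ has risk $O(d^3/T)$.

The map $f\mapsto\tilde f$ is the Ornstein–Uhlenbeck operator for $\nu=N(0,\mu I)$. It multiplies the Hermite component of degree $j$ by $r^j$. Truncating $\tilde f$ at degree $q$ therefore causes a squared error of at most $r^{2q}\mu^4$ in $L^2(\nu)$. The density of $N(0,\Sigma)$ with respect to $\nu$ is at most $\mu^{n/2}$. For $q=\lceil\mu^{22}\rceil$, the mean squared truncation error is thus at most $1/\mu$ under every $W\in\mathcal W_w$. ∎

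*Proof of Theorem 3(b).* Let $M=(224w\mu)^2$, and choose $L$ with $w^2M\le4^L<4w^2M$. Starting from $U_0=V/M$, $S_0=I$ and $Z_0=0$, iterate

$$U_{j+1}=4U_j(I-U_j),\qquad S_{j+1}=S_j(I-U_j),\qquad Z_{j+1}=Z_j+4^jS_j^2/M.$$

Output $\widehat y_T=Y^\top XZ_Lx_T$. This takes $L+O(1)$ layers, $O(d^2)$ registers and $O(d^3)$ heads.

All these matrices are polynomials in $V$. Induction gives $U_j=4^jS_jV/M$ and $VZ_j=I-S_j$. Hence

$$\widehat y_T-Wx_T=-WS_Lx_T+\Xi^\top XV^{-1}(I-S_L)x_T.$$

Put $s=\sum_{t\le T}\|x_t\|^2/M$. If $s\le1$, then $0\preceq U_j\preceq I$ and $0\preceq S_j\preceq I$ for all $j$. Moreover $S_L^2V\preceq S_LV\preceq w^{-2}I$. The error is then at most $(1+\|P\Xi\|)\sqrt h$, whose second moment is $O(d^4/T)$ by Proposition 1.

If $s>1$, induction gives $8\|U_j\|\le(8s)^{2^j}$ and $\|S_j\|\le(8s)^{2^j}$. The squared error is then at most $Cw^4M^3(8s)^q$, where $q=2^{L+1}+3$ lies between $2w\sqrt M$ and $7w\sqrt M$. A centered Gaussian vector with second moment at most $\mu$ has $2q$-th moment at most $(2q\mu)^q$. By (11), this event contributes at most

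$$Cw^4M^3(16q\mu/M)^q\le Cw^4M^32^{-q}\lesssim1/T.$$

The depth is $O(\log(w\mu))$. For $w=1$, (11) also holds with $\mu=dT^2$, which gives depth $O(\log T)$. ∎

## D Auxiliary lemmas

For $|\mu|<1$ and $z\in\mathbb T$, let $K_\mu(z)=(1-|\mu|^2)/|1-\mu z|^2$. Since $1-r|\lambda|^2\le1-r^2|\lambda|^2\le2(1-r|\lambda|^2)$, identity (6) gives

$$\tfrac12\delta K_{r\lambda}\le1-|\beta_{\lambda,\delta}|^2\le\delta K_{r\lambda}\quad\text{on }\mathbb T.\tag{12}$$

Let $I(\zeta,\eta)=\{\zeta e^{i\theta}:|\theta|<\eta/32\}$. This arc has measure $\eta/(32\pi)$. The following is a Remez-type inequality for rational functions; see [2] for the classical polynomial versions.

**Lemma 6.** *Let $R=\operatorname{tr}(QGG^*)$ with $Q\succ0$, and let $B=\prod_i\beta_{\lambda_i,\delta_i}$ with $0<\eta\le\delta_i\le1/2$. Let $\zeta$ maximize $|B|^2R$ on $\mathbb T$. If $\{R>1\}$ occupies at most half of $I(\zeta,\eta)$, then $|B|^2R\le1$ on $\mathbb T$.*

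*Proof.* The function $|p|^2R$ is a positive trigonometric polynomial of degree at most $d$. By the Fejér–Riesz theorem, it is a constant multiple of $\prod_{i=1}^d|1-\mu_iz|^2$ for some $|\mu_i|<1$. With $r_i=1-\delta_i$,

$$f:=\log(|B|^2R)=\text{const}+\sum_i\log|1-\mu_iz|^2-\sum_i\log|1-r_i\lambda_iz|^2.$$

Consider the operator

$$\mathcal Lf(\zeta)=\text{p.v.}\int\frac{2(f(\zeta)-f(z))}{|z-\zeta|^2}.$$

It multiplies $z^n$ by $|n|$, because $\int|1-z^n|^2/|1-z|^2=|n|$. Expanding the logarithm gives $\mathcal L\log|1-\mu z|^2=1-K_\mu$. Therefore

$$\mathcal Lf=K-\sum_iK_{\mu_i}\le K,\qquad K:=\sum_iK_{r_i\lambda_i}.\tag{13}$$

Suppose $f(\zeta)>0$. Since $|1-r_i\lambda_i\zeta|\ge\eta$, we have $K\ge K(\zeta)/4$ on $I(\zeta,\eta)$. At points of this arc where $R\le1$, (12) gives

$$f(z)\le\log|B(z)|^2\le-\sum_i\big(1-|\beta_{\lambda_i,\delta_i}(z)|^2\big)\le-\eta K(\zeta)/8.$$

These points have measure at least $\eta/(64\pi)$. The integrand defining $\mathcal Lf(\zeta)$ is nonnegative everywhere, since $\zeta$ is a maximizer. Thus

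$$\mathcal Lf(\zeta)\ge\frac\eta{64\pi}\cdot\frac{\eta K(\zeta)}4\cdot\Big(\frac{32}\eta\Big)^2=\frac4\pi K(\zeta),$$

which contradicts (13). ∎

*Proof of Lemma 2.* The set $E=\{R>1\}$ has measure at most $\delta/(64\pi)$. Lemma 6 with $\eta=\delta$ gives $|B_0|^2R\le1$. Since $|B_0|\le1$, it follows that $|B_0|^2R\le\min(1,R)$. This proves (a).

**Step 1: choosing the widths.** Put $\delta'=\delta/\kappa^2$. Let $\Omega$ be the set of $\zeta\in\mathbb T$ such that $E$ occupies more than half of $I(\zeta,\delta')$. Choose a maximal family of points $\zeta_j\in\Omega$ whose arcs $I(\zeta_j,\delta')$ are disjoint. There are at most $\kappa^2$ of them, and every point of $\Omega$ is within distance $\delta$ of one.

Call $\lambda_i$ *remote* if $1-|\beta_{\lambda_i,\delta}|^2\le1/(2d)$ everywhere on $\Omega$. Set $\delta_i=\delta'$ for remote eigenvalues, and $\delta_i=\delta$ for the others. The set $\Omega$ is invariant under conjugation. Conjugate eigenvalues therefore receive equal widths, and $B$ has real coefficients.

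Let $\zeta$ maximize $|B|^2R$. If $\zeta\notin\Omega$, Lemma 6 with $\eta=\delta'$ shows that the maximum is at most $1$. If $\zeta\in\Omega$, then

$$|B(\zeta)|^2\le(1-1/2d)^{-d}|B_0(\zeta)|^2\le2|B_0(\zeta)|^2,$$

so the maximum is at most $2$. In both cases $|B|^2R\le2\min(1,R)$, and hence $\int|B|^2R\le\delta$.

**Step 2: single factors.** We must show that $\mathfrak B(B)\lesssim d\sqrt{\delta'}$. For functions bounded by one, the product rule gives $\mathfrak B(fg)\le\mathfrak B(f)+\mathfrak B(g)$.

Write $\beta_i=\beta_{\lambda_i,\delta_i}$, $r_i=1-\delta_i$ and $\gamma_i=1-r_i|\lambda_i|\ge\delta_i$. Then

$$|\beta_i'(z)|\le\frac{\delta_i}{|1-r_i\lambda_iz|^2},\qquad\int_0^{2\pi}\big|\beta_i'((1-y)e^{i\theta})\big|\,d\theta\le\frac{2\pi\delta_i}{\max(\gamma_i,y)}.\tag{14}$$

Integrating against $y^{-1/2}\,dy$ gives $\mathfrak B(\beta_i)\lesssim\delta_i/\sqrt{\gamma_i}$. This is $O(\sqrt{\delta'})$ if $\lambda_i$ is remote or if $\gamma_i\ge\kappa^2\delta$.

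**Step 3: clustered factors.** Let $B_1$ be the product of the remaining factors. For each of them, (12) provides $\zeta\in\Omega$ with

$$|1-r_i\lambda_i\zeta|^2\le4d\delta\gamma_i\le4d\kappa^2\delta^2.$$

So there is an index $j(i)$ with $|1-r_i\lambda_i\zeta_{j(i)}|\le\Delta:=3\kappa\sqrt d\,\delta$. We split the integral $\mathfrak B(B_1)$ into three regions.

1. *The region $1-|z|\le\delta'$.* By (14), each factor contributes $O(\sqrt{\delta'})$.

2. *The region where $1-|z|>\delta'$ and $|z-\zeta_j|\le4\Delta$ for some $j$.* Cauchy's estimate gives $|B_1'(z)|\le1/(1-|z|)$. Each circle $|z|=1-y$ meets this region in length $O(\kappa^2\Delta)$. The contribution is at most a constant times
$$\kappa^2\Delta/\sqrt{\delta'}=3\kappa^4\sqrt{d\delta}=3d\sqrt{\delta'},$$
where we used $\kappa^5=\sqrt d$.

3. *The rest of the disc.* Here $|1-r_i\lambda_iz|\ge|z-\zeta_{j(i)}|-\Delta\ge|z-\zeta_{j(i)}|/2$. The measure $(1-|z|)^{-1/2}dA$ gives mass $O(s^{3/2})$ to the points within distance $s$ of $\zeta_{j(i)}$. Summing (14) over dyadic values $s\ge4\Delta$, each factor contributes $O(\delta/\sqrt\Delta)$. This is $O(\sqrt{\delta'})$ because $\Delta\ge\kappa^2\delta$.

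There are at most $d$ factors, so $\mathfrak B(B)\lesssim d\sqrt{\delta'}=d\sqrt\delta/\kappa$. ∎

*Proof of Lemma 3.* For $j\ge0$, let $\omega_j$ be the piecewise linear hat function that equals $1$ at $2^j$ and vanishes outside $(2^{j-1},2^{j+1})$. These functions sum to one on the positive integers. Put $f_{[j]}=\sum_n\omega_j(n)f_nz^n$. The standard equivalence of norms on the analytic Besov space $B^{1/2}_{1,1}$ [14, Appendix 2.6] gives

$$\sum_{j\ge0}2^{j/2}\int|f_{[j]}|\le C\,\mathfrak B(f).\tag{15}$$

Let $m=2^{j+1}$. By discrete Fourier inversion, the coefficient sequence of $f_{[j]}$, restricted to lags at most $T$, is a combination of the complex dictionary vectors of scale $j$. The coefficients are

$$c_{j,l}=m^{-1/2}f_{[j]}(e^{-2\pi il/m}),\qquad\text{and}\qquad\sum_l|c_{j,l}|^2=\sum_n\omega_j(n)^2f_n^2.$$

Compare the sum over $l$ with an integral, and use Bernstein's inequality $\int|f_{[j]}'|\le m\int|f_{[j]}|$. This gives

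$$\sum_l|c_{j,l}|\le\sqrt m\Big(\int|f_{[j]}|+\frac{2\pi}m\int|f_{[j]}'|\Big)\lesssim2^{j/2}\int|f_{[j]}|.$$

Scales with $2^{j-1}\ge T$ do not affect lags at most $T$, so we discard them. Give the real and imaginary atoms of the other scales the coefficients $\operatorname{Re}c_{j,l}$ and $-\operatorname{Im}c_{j,l}$. The resulting vector $u$ has the required image $\Psi u$. It satisfies $\|u\|^2\le\sum_nf_n^2$ because $\sum_j\omega_j^2\le1$, and $\|u\|_1\lesssim\mathfrak B(f)$ by (15). ∎
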